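# A Short Convergence Proof for a Peaceman–Rachford Splitting Method with a Correction Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** To estimate fiber orientation distributions from magnetic resonance data, Chen, Dai, and Han introduced a Peaceman–Rachford splitting method for two-block convex programs. Its second multiplier update may be arbitrarily long and is followed by a correction step. We give a short, self-contained proof of their main convergence theorem. As in their paper, a primal-dual solution and minimizers of the subproblems are assumed to exist, and convergence of the iterates is proved when both constraint matrices have full column rank. One substitution expresses the two quadratic forms of the method through the residuals of an iteration. The descent inequality is then a sum of two monotonicity inequalities, and the step size bound is one application of Young's inequality. The same proof enlarges the range of the three relaxation factors from $\alpha\in(0,1)$, $\gamma\ge1$, $\varsigma\in[1,2)$ to $\alpha\in(-3,1)$, $\gamma>-\alpha$, $\varsigma\in(0,2)$. A scalar example shows that the bound $-3$ cannot be lowered.

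## 1. Introduction

Diffusion-weighted magnetic resonance imaging gives indirect measurements of the directions of nerve fibers in the brain. Chen, Dai, and Han [3] recovered the distribution of these directions from a convex semidefinite program. To solve its dual, they designed a splitting method for general convex problems with two blocks of variables and a linear constraint. Their main theorem [3, Theorem 3.7] establishes the global convergence of that method. This theorem is the subject of the present paper.

**1.1. Peaceman–Rachford splitting methods.** The Peaceman–Rachford splitting method (PRSM) [11], in the form studied by Gabay [5], updates the multiplier after each of two block minimizations. Let $\alpha$ and $\gamma$ be the relaxation factors of the two updates. He et al. [8] proved convergence for $\alpha=\gamma\in(0,1)$. Gu, Jiang, and Han [7] and He, Ma, and Yuan [9] allowed unequal factors in certain bounded regions.

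Ye and Yuan [13] used an alternating direction iterate only as a search direction and computed a step size along it. Chen, Dai, and Han [3] combined such a correction with PRSM, which allowed them to take any $\alpha\in(0,1)$ and any $\gamma\ge1$.

**1.2. Earlier convergence proofs.** The only proof of [3, Theorem 3.7] that we know is the original one. It compares two block matrices $M$ and $Q$ through Kronecker products and determinants [3, Lemmas 3.1 and 3.2]. It then rewrites the subproblems as a three-row variational inequality and derives a descent inequality with the help of five auxiliary 3-by-3 block matrices [3, Appendix A].

Three general approaches are close to the theorem, although none contains it as stated. He and Yuan [10] analyze prediction-correction methods with a fixed correction by constructing four matrices and checking two conditions on them. Eckstein and Svaiter [4] add two monotonicity inequalities to obtain a half-space containing the solutions and project onto it; see also Pentón Machado [12]. Their metric does not couple the primal and dual variables, whereas $M$ does. Giselsson [6] allows a general projection metric, but assumes that it is positive definite and that the resolvent kernel is strongly monotone. Here $M$ may be singular, and the prediction does not depend on the previous value of the first block. To adapt any of these approaches, one would still have to identify the direction and step size of [3]. We show that once this is done, the theorem follows directly, with no framework.

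We borrow several ideas. The sum of two monotonicity inequalities and its regrouping are those of [4, 12]. The intermediate multiplier $p^k$ below is used in [8, 10], and residuals are standard in the analysis of alternating direction methods [2]. The closing argument is the usual one for Fejér monotone sequences [1, Chapter 5] and is also used in [3].

**1.3. Contributions.**

1. *We give a shorter proof of the full theorem.* The substitution in Lemma 2.1 removes the complicated coefficients from $M$ and $Q$ at the same time. After it, the step size bound takes one elementary inequality and the descent inequality takes three lines. No auxiliary matrix, determinant, or Kronecker product is needed. We use no result of [3] and no general convergence theorem. The textbook facts about subgradients that we need are proved in the appendix.

2. *The same proof covers more parameters.* It applies, without case distinctions, to $\alpha\in(-3,1)$, $\gamma>-\alpha$, and $\varsigma\in(0,2)$, where $\varsigma$ is the relaxation factor of the correction. It also covers the nonsmooth objectives mentioned in a footnote of [3].

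**1.4. Outline of the paper.** Section 2 states the method and proves the theorem. Section 3 recovers the constants of [3] and examines the bound $\alpha>-3$; it is not needed for the proof. Section 4 concludes.

## 2. The Peaceman–Rachford splitting method and its convergence

Consider the problem

$$
\min\{\theta_1(x)+\theta_2(y)\ :\ Ax+By=c,\ x\in\mathcal X,\ y\in\mathcal Y\}, \tag{2.1}
$$

where $A\in\mathbb R^{\ell\times m}$, $B\in\mathbb R^{\ell\times n}$, and $c\in\mathbb R^\ell$. Let $f$ equal $\theta_1$ on $\mathcal X$ and $+\infty$ elsewhere, and define $g$ from $\theta_2$ and $\mathcal Y$ in the same way. We assume that $f$ and $g$ are proper, convex, and lower semicontinuous. This holds in the setting of [3], where the $\theta_i$ are convex and continuously differentiable and the sets are nonempty, closed, and convex.

Write $w=(x,y,\lambda)$ and $z=(y,\lambda)$, with $\lambda\in\mathbb R^\ell$. We call $w^*$ a *solution* if

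$$
A^\top\lambda^*\in\partial f(x^*),\qquad B^\top\lambda^*\in\partial g(y^*),\qquad Ax^*+By^*=c. \tag{2.2}
$$

In the setting of [3], system (2.2) is exactly the variational inequality (3.3) of that paper. We use three standard properties of $\partial f$ and $\partial g$; see Appendix A.

- **(a)** If $x$ minimizes $f+\varphi$ and $\varphi$ is differentiable, then $-\nabla\varphi(x)\in\partial f(x)$.
- **(b)** If $\xi\in\partial f(x)$ and $\xi'\in\partial f(x')$, then $(\xi-\xi')^\top(x-x')\ge0$.
- **(c)** The graph of $\partial f$ is closed.

Throughout this section, the parameters satisfy

$$
\beta>0,\qquad \alpha\in(-3,1),\qquad \tau:=\alpha+\gamma>0,\qquad \varsigma\in(0,2). \tag{2.3}
$$

### 2.1. The prediction step

Let

$$
\mathcal L(x,y,\lambda):=f(x)+g(y)-\lambda^\top(Ax+By-c)+\frac\beta2\|Ax+By-c\|^2 .
$$

**Prediction step.** Given $z^k=(y^k,\lambda^k)$, compute

$$
\begin{aligned}
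\tilde x^k&\in\operatorname*{argmin}_x\ \mathcal L(x,y^k,\lambda^k),\\
\lambda^{k+\frac12}&=\lambda^k-\alpha\beta(A\tilde x^k+By^k-c),\\
\tilde y^k&\in\operatorname*{argmin}_y\ \mathcal L(\tilde x^k,y,\lambda^{k+\frac12}),\\
\tilde\lambda^k&=\lambda^{k+\frac12}-\gamma\beta(A\tilde x^k+B\tilde y^k-c).
\end{aligned} \tag{2.4}
$$

As in [3], the minimizers are taken to exist. Any choice among them is allowed. We write $\Delta^k:=\tilde z^k-z^k$.

The step size of [3] is defined through the symmetric matrices

$$
M:=\frac1\tau\begin{pmatrix}(\tau-\alpha\gamma)\beta B^\top B&-\alpha B^\top\\ -\alpha B&\beta^{-1}I\end{pmatrix}
$$

and

$$
Q:=\frac1{\tau^2}\begin{pmatrix}[\tau^2-\alpha\gamma(\tau+1)]\beta B^\top B&\frac12[\gamma-\alpha(\tau+1)]B^\top\\ \frac12[\gamma-\alpha(\tau+1)]B&\beta^{-1}I\end{pmatrix}.
$$

Their entries are used only in the next lemma.

**Lemma 2.1.** *Given any $z=(y,\lambda)$, define $d,r,h\in\mathbb R^\ell$ by*

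$$
d=By,\qquad \lambda=\beta(\alpha d-\tau r),\qquad h=\alpha r+(1-\alpha)d. \tag{2.5}
$$

*Then*

$$
Mz=\begin{pmatrix}\beta B^\top h\\-r\end{pmatrix},\qquad z^\top Mz=\beta\big[\tau\|r\|^2+(1-\alpha)\|d\|^2\big], \tag{2.6}
$$

*and*

$$
z^\top Qz=\beta\big[\|r\|^2-(1-\alpha)d^\top r+(1-\alpha)\|d\|^2\big]=\beta\big[(r-d)^\top r+d^\top h\big]. \tag{2.7}
$$

*Proof.* Since $\alpha\gamma+\alpha^2=\alpha\tau$, the two blocks of $Mz$ are

$$
\frac\beta\tau B^\top\big[(\tau-\alpha\gamma)d-\alpha(\alpha d-\tau r)\big]=\beta B^\top h,
\qquad
\frac1\tau\big[-\alpha d+(\alpha d-\tau r)\big]=-r.
$$

Hence $z^\top Mz=\beta d^\top h-\beta(\alpha d-\tau r)^\top r$, which gives (2.6). Next,

$$
\frac{\tau^2}\beta z^\top Qz=[\tau^2-\alpha\gamma(\tau+1)]\|d\|^2+[\gamma-\alpha(\tau+1)]\,d^\top(\alpha d-\tau r)+\|\alpha d-\tau r\|^2 .
$$

On the right, the coefficients of $\|r\|^2$, $d^\top r$, and $\|d\|^2$ are, respectively,

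$$
\tau^2,\qquad -\tau(\gamma+\alpha-\alpha\tau)=-(1-\alpha)\tau^2,\qquad \tau^2-\alpha\tau(\tau+1)+\alpha\tau=(1-\alpha)\tau^2 .
$$

This proves the first equality in (2.7). The second follows from the definition of $h$. ∎

By (2.6), $\|z\|_M:=\sqrt{z^\top Mz}$ is a seminorm that vanishes exactly when $d=r=0$. It is therefore a norm if $B$ has full column rank.

**Lemma 2.2.** *For every $z$, we have $z^\top Qz\ge\kappa\|z\|_M^2$, where*

$$
\kappa:=\frac{2-\sqrt{1-\alpha}}{2\max\{1,\tau\}}\in(0,1).
$$

*Proof.* Put $t:=\sqrt{1-\alpha}\in(0,2)$. Young's inequality gives $t^2d^\top r\le\frac t2(\|r\|^2+t^2\|d\|^2)$. By (2.7) and (2.6),

$$
z^\top Qz\ge\beta\Big(1-\frac t2\Big)\big(\|r\|^2+t^2\|d\|^2\big)\ge\kappa\|z\|_M^2 . \qquad ∎
$$

The substitution (2.5) comes from the residuals of the prediction step. Set

$$
d^k:=B(\tilde y^k-y^k),\qquad r^k:=A\tilde x^k+B\tilde y^k-c,\qquad h^k:=\alpha r^k+(1-\alpha)d^k .
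$$

Then $A\tilde x^k+By^k-c=r^k-d^k$, and the two multiplier updates add up to $\tilde\lambda^k-\lambda^k=\beta(\alpha d^k-\tau r^k)$. Thus *$d^k,r^k,h^k$ are the vectors that Lemma 2.1 assigns to $z=\Delta^k$.*

Let $p^k:=\lambda^k-\beta(r^k-d^k)$, so that $\lambda^{k+\frac12}-\beta r^k=p^k-\beta h^k$. Property (a), applied to the two subproblems in (2.4), gives

$$
A^\top p^k\in\partial f(\tilde x^k),\qquad B^\top(p^k-\beta h^k)\in\partial g(\tilde y^k). \tag{2.8}
$$

**Theorem 2.3.** *Every solution $w^*$ satisfies*

$$
(z^*-z^k)^\top M\Delta^k\ge(\Delta^k)^\top Q\Delta^k .
$$

*Proof.* We omit the index $k$. Apply (b) to (2.8) and (2.2), add the two inequalities, and use $A(\tilde x-x^*)+B(\tilde y-y^*)=r$:

$$
\begin{aligned}
0&\le(p-\lambda^*)^\top A(\tilde x-x^*)+(p-\beta h-\lambda^*)^\top B(\tilde y-y^*)\\
&=(p-\lambda^*)^\top r-\beta h^\top B(\tilde y-y^*)\\
&=\big[(\lambda-\lambda^*)^\top r-\beta h^\top B(y-y^*)\big]-\beta\big[(r-d)^\top r+d^\top h\big].
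\end{aligned}
$$

By (2.6) and (2.7), the last line is $(z^*-z)^\top M\Delta-\Delta^\top Q\Delta$. ∎

### 2.2. Correction step

**Correction step.** Compute

$$
\rho_k:=\frac{(\Delta^k)^\top Q\Delta^k}{\|\Delta^k\|_M^2},\qquad z^{k+1}:=z^k+\varsigma\rho_k\Delta^k . \tag{2.9}
$$

If the denominator is zero, then $d^k=r^k=h^k=0$ and $p^k=\lambda^k=\tilde\lambda^k$. In that case $\tilde w^k$ is a solution by (2.8), and one may stop. To treat all runs alike, we instead put $\rho_k:=1$ and continue. By (2.7) and Lemma 2.2, we then have, for every $k$,

$$
(\Delta^k)^\top Q\Delta^k=\rho_k\|\Delta^k\|_M^2,\qquad \rho_k\ge\kappa . \tag{2.10}
$$

We can now prove the main result. Its case $\alpha\in(0,1)$, $\gamma\ge1$, $\varsigma\in[1,2)$ contains [3, Theorem 3.7].

**Theorem 2.4.** *Let $f$ and $g$ be proper, convex, and lower semicontinuous, and let $w^*$ be any solution of (2.2). Let the iterates be generated by (2.4) and (2.9) from any $z^0$, with parameters satisfying (2.3). Then:*

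(i) *The sequence $\{\|z^k-z^*\|_M\}$ is nonincreasing.*

(ii) $\lim_{k\to\infty}\|\tilde z^k-z^k\|_M=0$.

(iii) *If $A$ and $B$ have full column rank, the whole sequence $\{\tilde w^k\}$ converges to a solution of (2.2).*

*Proof.* By (2.9), Theorem 2.3, and (2.10),

$$
\begin{aligned}
\|z^k-z^*\|_M^2-\|z^{k+1}-z^*\|_M^2
&=2\varsigma\rho_k(z^*-z^k)^\top M\Delta^k-\varsigma^2\rho_k^2\|\Delta^k\|_M^2\\
&\ge\varsigma(2-\varsigma)\rho_k^2\|\Delta^k\|_M^2\\
&\ge\varsigma(2-\varsigma)\kappa^2\|\Delta^k\|_M^2 .
\end{aligned} \tag{2.11}
$$

This proves (i). Summing over $k$ gives $\sum_k\|\Delta^k\|_M^2<\infty$, which proves (ii). By (2.6), the vectors $d^k,r^k,h^k$ also tend to zero.

Under the assumptions of (iii), $\|\cdot\|_M$ is a norm, so $\{z^k\}$ is bounded and $\Delta^k\to0$. Let $K$ be any infinite set of indices along which $z^k$ converges, say to $z^\infty$. Since $A$ has a left inverse and

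$$
A\tilde x^k=c-By^k+r^k-d^k,
$$

the points $\tilde w^k$ converge along $K$ to some $w^\infty=(x^\infty,z^\infty)$ with $Ax^\infty+By^\infty=c$. Both $p^k$ and $p^k-\beta h^k$ tend to $\lambda^\infty$ along $K$. Hence $w^\infty$ is a solution, by (2.8) and (c).

By (i) applied to $w^\infty$, the sequence $\|z^k-z^\infty\|_M$ is nonincreasing. It tends to zero along $K$, so it tends to zero. We may therefore take $K$ to be the set of all indices, which proves (iii). ∎

## 3. Parameter issues

**The original constants.** Suppose that $\alpha\in(0,1)$ and $\gamma\ge1$, so that $\tau\ge1+\alpha$. Using $2d^\top r\le\|d\|^2+\|r\|^2$ in (2.7), we obtain

$$
z^\top Qz\ge\frac\beta2\big[(1+\alpha)\|r\|^2+(1-\alpha)\|d\|^2\big]\ge\frac{1+\alpha}{2\tau}\|z\|_M^2 .
$$

Thus (2.10) and (2.11) also hold with $\kappa=(1+\alpha)/(2(\alpha+\gamma))$. These are exactly the estimates of [3, Lemma 3.5 and Theorem 3.6], so the shorter proof loses nothing quantitatively.

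**The range of $\alpha$.** Condition (2.3) on $\alpha$ reads $|1+\alpha|<2$. This inequality already occurs in projective splitting. For $A=I$, $B=-I$, and $c=0$, the subgradients $p^k\in\partial f(\tilde x^k)$ and $a^k:=\beta h^k-p^k\in\partial g(\tilde y^k)$ satisfy

$$
\tilde x^k+\beta^{-1}p^k=y^k+\beta^{-1}\lambda^k,\qquad
\tilde y^k+\beta^{-1}a^k=(1+\alpha)\tilde x^k-\alpha y^k-\beta^{-1}\lambda^k .
$$

These are the subproblems of Eckstein and Svaiter [4] with both proximal parameters equal to $\beta^{-1}$ and mixing parameter $1+\alpha$. Their parameter condition then becomes $|1+\alpha|<2$; see [12, (17)–(19)]. For the present method, the lower end of this interval cannot be improved.

**Theorem 3.1.** *Let $\alpha\le-3$, $\gamma>-\alpha$, $\beta>0$, and $\varsigma\in(0,2)$. There are a problem (2.1) with $A=B=1$ and a unique solution, and a starting point, for which assertions (ii) and (iii) of Theorem 2.4 fail.*

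*Proof.* Take $c=0$, $\theta_1=\theta_2=0$, $\mathcal X=\{0\}$, and $\mathcal Y=\mathbb R$. The only solution is $w^*=0$. Since $1+\alpha\le-2$, the equation $u^2+(1+\alpha)u+1=0$ has a root $u>0$. Start from $y^0=1$ and $\lambda^0=\beta(1+\alpha+u)$. Then (2.4) gives

$$
\tilde x^0=0,\qquad \lambda^{\frac12}=\beta(1+u),\qquad \tilde y^0=1+u,
$$

so $d^0=u$ and $r^0=1+u$. The identities of Lemma 2.1 do not use the restriction on $\alpha$, and they yield

$$
(\Delta^0)^\top Q\Delta^0=\beta\big[u^2+(1+\alpha)u+1\big]=0,\qquad \|\Delta^0\|_M>0 .
$$

Hence $\rho_0=0$ and $z^k=z^0$ for all $k$. Consequently $\|\Delta^k\|_M$ is a positive constant, and $\tilde y^k=1+u\ne0$ for all $k$. ∎

## 4. Conclusion

Written in terms of the residuals $d^k$ and $r^k$, the matrices of Chen, Dai, and Han give exactly the terms that appear when the monotonicity inequalities of the two subproblems are added. Their convergence theorem follows from this observation, Young's inequality, and the standard Fejér argument. The same formulas explain why $\gamma$ needs no upper bound: it is absent from (2.7) and enters (2.6) only through the positive weight $\tau$.

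## Appendix A. Proofs of the standard facts in section 2

Recall that $\xi\in\partial f(x)$ means that $f(x)$ is finite and $f(x')\ge f(x)+\xi^\top(x'-x)$ for all $x'$.

For (a), let $f(x')$ be finite and let $t\in(0,1]$. Minimality of $x$ and convexity of $f$ give

$$
0\le t\,[f(x')-f(x)]+\varphi(x+t(x'-x))-\varphi(x).
$$

Divide by $t$ and let $t\downarrow0$. For (b), add the subgradient inequalities at $x$ and $x'$. For (c), pass to the limit in the subgradient inequality, using lower semicontinuity.

Finally, suppose that $\theta_1$ is convex and differentiable and that $\mathcal X$ is convex. The inclusion $A^\top\lambda^*\in\partial f(x^*)$ says that $x^*$ minimizes $\theta_1(x)-(\lambda^*)^\top Ax$ over $\mathcal X$. Equivalently, $x^*\in\mathcal X$ and

$$
(x-x^*)^\top[\nabla\theta_1(x^*)-A^\top\lambda^*]\ge0\qquad\forall\,x\in\mathcal X .
$$

This is the first row of the variational inequality in [3]. The second row is obtained in the same way. The third row holds for all $\lambda\in\mathbb R^\ell$ exactly when $Ax^*+By^*=c$. ∎
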